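# Certifiable Tradeoff Curves for Sparse Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse principal component analysis traces a curve of explained variance against the number of nonzero loadings. We ask how much of this curve can be certified in polynomial time. In the spiked covariance model with $n$ variables, a sample size proportional to $n$ and a spike with $n^\theta$ nonzero entries, we give a formula for the best certifiable upper bound at every cardinality of order $n^\theta$. Our algorithms attain it unconditionally, and no algorithm improves on it under a planted sparse vector conjecture. The formula changes at $\theta=1/2$ and again at $\theta=3/4$. For $\theta>3/4$, the increasing part of the curve can be certified only at sufficiently sharp kinks, however strong the signal. At these kinks, a second eigenvalue test of cost $O(n^3)$ proves exact global optimality.

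## 1. Introduction

Sparse principal component analysis (PCA) looks for a direction of large variance that involves few enough variables to be interpreted. Given a sample covariance matrix $\Sigma$ of size $n$ and a target cardinality $\ell$, it computes

$$
\mathrm{OPT}_\ell(\Sigma)=\max\{y^T\Sigma y:\ \|y\|=1,\ \mathrm{Card}(y)\le \ell\}. \tag{1}
$$

The right cardinality is seldom known in advance, so one usually wants the whole tradeoff curve $\ell\mapsto \mathrm{OPT}_\ell(\Sigma)$. Heuristics give points on or below this curve. To know that little variance has been missed, one also needs upper bounds.

D'Aspremont, Bach and El Ghaoui (2008) computed both sides, using a greedy path and dual bounds from a semidefinite relaxation. In their experiments with a planted sparse vector, the two sides were closest where the curve has a kink. We ask whether this reflects their relaxation or the problem itself. *What is the lowest curve that any efficient method can certify, and where does it touch the true one?*

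Many relaxations of (1) are available, several with worst-case guarantees (d'Aspremont et al., 2007, 2014; Li and Xie, 2025; Cifuentes and Li, 2026). Their statistical analysis has mostly concerned detection or recovery of a spike with at most about $\sqrt n$ nonzero entries (Amini and Wainwright, 2009; Berthet and Rigollet, 2013; Krauthgamer et al., 2015). The limits of certification have been studied mainly for pure noise. Bandeira et al. (2020) gave evidence that the spectral bound cannot be improved for constrained PCA on a Wigner matrix. Ding et al. (2021) treated restricted isometry constants. D'Orsi et al. (2020) and Diakonikolas et al. (2024) constructed certificates for sparse singular values of Gaussian matrices. To our knowledge, the certifiable curve in the presence of a signal has not been determined.

We make three contributions, all in the spiked model. Let $\Lambda$ be the limit of the true curve and $\lambda_+$ the upper edge of the noise spectrum. First, we certify $\Lambda$ for $\theta<1/2$, $\max\{\Lambda,\lambda_+\}$ for $1/2<\theta<3/4$, and an explicit curve $V$ for $\theta>3/4$. The first two cases follow from known certificates for noise. The third is the main one: signal and noise interact, and $V$ meets the increasing part of $\Lambda$ only at sharp kinks. Second, we give a test of exact optimality that succeeds at these kinks. Third, we prove matching lower bounds. These are conditional on a planted sparse vector conjecture, which we support with a low-degree bound. Unconditionally, for a flat spike, $V$ improves by a constant on the relaxations of d'Aspremont et al. (2007, 2008), even when they are solved exactly.

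Section 2 defines the model and the curves. Section 3 derives the upper bounds, Section 4 the optimality conditions and Section 5 the lower bounds. Section 6 applies these results to the existing relaxations and to the gap between finding and certifying a solution.

### Notation

We write $\|y\|_{(\ell)}$ for the Euclidean norm of the $\ell$ entries of $y$ of largest magnitude. For an index set $T$, $y_T$ is the restriction of $y$ to $T$, padded with zeros when needed, and $D_T$ is the corresponding projector. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_\infty$ is the largest absolute entry, and $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues. Asymptotic statements about random quantities hold with probability tending to one (w.h.p.). Vector and matrix errors $o(1)$ are measured in $\|\cdot\|$. Algorithms use real arithmetic and may compute eigendecompositions and sample Gaussians.

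## 2. Tradeoff Curves

Fix $\beta,\gamma>0$ and $\theta\in(0,1)$, and let $m=\lfloor n/\gamma\rfloor$ and $k=\lfloor n^\theta\rfloor$. Fix a *profile* $f$ on $(0,1]$ that is nonincreasing, left continuous, bounded and bounded away from zero, with $\int_0^1f^2=1$. Set $f=0$ on $(1,\infty)$.

The spike $v\in\mathbf R^n$ is a unit vector with $|v_i|$ proportional to $f(i/k)$. Its support is $S=\{1,\dots,k\}$, and we write $F=S^c$ and $p=n-k$. This ordering is for notation only and is not used by our algorithms. The data are

$$
A=G(\mathbf I+\beta vv^T)^{1/2},\qquad \Sigma=A^TA,
$$

where $G\in\mathbf R^{m\times n}$ has independent $N(0,1/m)$ entries. The columns of $A$ are $a_1,\dots,a_n$.

The target cardinality is $\ell=\lfloor\alpha k\rfloor$ for a fixed $\alpha>0$. Define

$$
\Lambda(\alpha)=1+\beta\int_0^\alpha f^2,\qquad \lambda_+=(1+\sqrt\gamma)^2 .
$$

We call $\alpha\le1$ a *kink* if $f(\alpha+)<f(\alpha)$. In particular, $\alpha=1$ is always a kink.

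A *bounding algorithm* runs in polynomial time and, on every input $(\Sigma,\ell)$, returns a number that is at least $\mathrm{OPT}_\ell(\Sigma)$. It *certifies* $c$ if its output in the model above is at most $c+o(1)$ w.h.p.

### 2.1 The certifiable curve

For $0<s\le\sqrt\gamma$, let

$$
\kappa(s)=\gamma(1+1/s),\qquad \mu(s)=1+s+\kappa(s).
$$

Both functions are strictly decreasing, and $\mu$ maps $(0,\sqrt\gamma]$ onto $[\lambda_+,\infty)$. We omit the argument $s$ when it is clear. Define

$$
\Phi(\alpha,s)=\sup\left\{\int_0^1\frac{f^2u}{\kappa+su}\ :\ u:[0,1]\to[0,1],\ \int_0^1u\le\alpha\right\}. \tag{2}
$$

The denominator is strictly decreasing in $s$ for each $u\in[0,1]$. Hence $\Phi$ is continuous and strictly increasing in $s$, and it tends to zero with $s$. Set

$$
s_\alpha=\max\{s\le\sqrt\gamma:\ \beta\Phi(\alpha,s)\le1\},\qquad V(\alpha)=\mu(s_\alpha).
$$

Theorems 6 and 11 identify the certifiable curve as

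$$
\Gamma(\alpha)=\begin{cases}
\Lambda(\alpha) & \text{if }\theta<1/2,\\
\max\{\Lambda(\alpha),\lambda_+\} & \text{if }1/2<\theta<3/4,\\
V(\alpha) & \text{if }\theta>3/4.
\end{cases} \tag{3}
$$

Both $\Lambda$ and $V$ are constant for $\alpha\ge1$. The next result shows where they meet.

**Proposition 1.** *Let $\alpha\le1$. Then $V(\alpha)\ge\Lambda(\alpha)$. Equality holds if and only if $\Lambda(\alpha)=\mu(s)$ for some $s\in(0,\sqrt\gamma]$ and*

$$
\frac{f(\alpha+)}{f(\alpha)}\le\frac{\kappa(s)}{\kappa(s)+s}. \tag{4}
$$

**Proof.** If $\Lambda(\alpha)<\lambda_+$, then $V(\alpha)\ge\lambda_+>\Lambda(\alpha)$. Otherwise write $\Lambda(\alpha)=\mu(s)$. The indicator $u_0$ of $(0,\alpha]$ has value $(\Lambda(\alpha)-1)/(\beta(\kappa+s))=1/\beta$ in (2). Thus $s_\alpha\le s$, with equality exactly when $u_0$ is optimal.

The objective is concave in $u$, with nonnegative gradient $\kappa f^2/(\kappa+su_0)^2$ at $u_0$. So $u_0$ is optimal exactly when the infimum of this gradient on $(0,\alpha]$ is at least its supremum to the right of $\alpha$. This is (4). ∎

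The right side of (4) lies strictly between $1/2$ and $1$. The two curves therefore never meet at a continuity point $\alpha<1$ of $f$. Above $\lambda_+$, they always meet where the loadings drop by a factor of two.

### 2.2 Basic estimates

The following lemma is proved in Appendix A.

**Lemma 2.** *Fix $s\in(0,\sqrt\gamma)$ and let $R=(\mu\mathbf I-\Sigma_{FF})^{-1}$. The following hold w.h.p.*

*(a) We have $\|\Sigma\|=O(1)$ and $\|\Sigma-\mathbf I-\beta vv^T\|_\infty=O(\sqrt{\log n/n})$. For any fixed $c$, $y^T\Sigma y=1+\beta(v^Ty)^2+o(1)$ uniformly over unit vectors with $\mathrm{Card}(y)\le ck$. In particular, $\mathrm{OPT}_\ell(\Sigma)=\Lambda(\alpha)+o(1)$.*

*(b) If $1\le d=o(n)$, then $\lambda_d(\Sigma_{FF})=\lambda_++o(1)$. If $\beta\le\sqrt\gamma$, then $\lambda_1(\Sigma)=\lambda_++o(1)$. If $\beta>\sqrt\gamma$, the leading eigenvector of $\Sigma$ is $\pm cv+o(k^{-1/2})$ entrywise, for a constant $c>0$.*

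*(c) For a constant $\tau>0$,*

$$
\Sigma_{SF}R\,\Sigma_{FS}=s(\mathbf I+\beta vv^T)+o(1),\qquad
\Sigma_{SF}R^2\Sigma_{FS}=\tau^2(\mathbf I+\beta vv^T)+o(1).
$$

*(d) Uniformly over $\|\delta\|\le1$,*

$$
\delta^T\Sigma\delta\le\mu\|\delta\|^2-\kappa\|\delta_S\|^2+O(|v^T\delta|)+o(1).
$$

## 3. Upper Bounds

The bounds in this section start from a guess $T$ for the support. They are valid for every $T$, and we evaluate them when $T=S$.

### 3.1 A water-filling bound

We first write the discrete form of (2) as a minimum.

**Lemma 3.** *For $z\in\mathbf R^k$,*

$$
\min_q\left\{\frac{\|q\|^2}{s}+\frac{\|z-q\|_{(\ell)}^2}{\kappa}\right\}
=\max_{u\in[0,1]^k,\ \mathbf 1^Tu\le\ell}\ \sum_i\frac{z_i^2u_i}{\kappa+su_i}. \tag{5}
$$

**Proof.** We have $\|z-q\|_{(\ell)}^2=\max_u\sum_iu_i(z_i-q_i)^2$ over the same compact convex set. The resulting objective is convex in $q$ and linear in $u$, so we may exchange minimum and maximum. The inner minimum is attained at $q_i=z_isu_i/(\kappa+su_i)$ and has the stated value. ∎

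The right side has the form of the Boolean relaxation of sparse ridge regression (Pilanci et al., 2015). It is solved by clipping $(t|z_i|-\kappa)/s$ to $[0,1]$, for a scalar $t$ found by sorting.

---

**Water-Filling Bound.**

- **Input:** $\Sigma$, $\ell$, $\gamma$ and an index set $T$.
- **Algorithm:**
  1. Compute a leading unit eigenvector $z$ of $\Sigma_{TT}$.
  2. For each $s=j\sqrt\gamma/\lceil\log n\rceil$, $j=1,\dots,\lceil\log n\rceil$, perform steps 3 to 5.
  3. Compute the minimizer $q$ in (5). Set $r=(z-q)/\|z-q\|_{(\ell)}$, or $r=0$ if $q=z$.
  4. Let $P$ be the orthogonal projector onto $\mathrm{span}(z,q)$ and let $H=D_{T^c}\Sigma P$. Let $\epsilon$ be $\sqrt\ell$ times the largest row norm of $H$.
  5. Set $U_s=\lambda_1\big(\Sigma-H-H^T+\kappa(D_T-rr^T)\big)+2\epsilon$.
- **Output:** $\min_sU_s$.

---

The cost is $O(\log n)$ eigenvalue computations.

**Proposition 4.** *The output is always at least $\mathrm{OPT}_\ell(\Sigma)$. In the spiked model with $T=S$, it is at most $V(\alpha)+o(1)$ w.h.p.*

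**Proof.** Let $y$ be a unit vector with at most $\ell$ nonzero entries. Then $(r^Ty)^2\le\|y_T\|^2$. Since $\|y\|_1\le\sqrt\ell$, we also have $|y^THy|\le\|H^Ty\|\le\epsilon$. Hence $y^T\Sigma y\le U_s$.

Now let $T=S$. Fix $s_0<s_\alpha$ and take a grid point $s=s_0+o(1)$. By continuity, Lemma 2(d) applies at $s$. By Lemma 2(a), we may choose the sign of $z$ so that $z=v+o(1)$, and then $\Sigma_{SS}=\mathbf I+\beta zz^T+o(1)$.

The projector $P$ depends only on $A_S$. Given $A_S$, each nonzero row of $H$ is a centered Gaussian vector in a space of dimension at most two, with covariance $O(1/n)$. So $\epsilon=O(\sqrt{k\log n/n})=o(1)$.

Let $y$ now be any unit vector and put $\delta=y-Py$. Since $\delta_F=y_F$,

$$
y^T(\Sigma-H-H^T)y=(Py)^T\Sigma Py+2\delta_S^T\Sigma Py+\delta^T\Sigma\delta .
$$

The first term is $\|Py\|^2+\beta(z^Ty)^2+o(1)$. The second is $o(1)$, because $\delta_S$ is orthogonal to both $Py$ and $z$. As $v^T\delta=o(1)$, Lemma 2(d) bounds the third by

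$$
\mu(1-\|Py\|^2)-\kappa(\|y_S\|^2-\|Py\|^2)+o(1).
$$

Using $\mu=1+s+\kappa$, the quadratic form of the matrix in step 5 is therefore at most

$$
\mu+\beta(z^Ty)^2-s\|Py\|^2-\kappa(r^Ty)^2+o(1). \tag{6}
$$

Let $\Phi_n$ be the value of (5). We have $|z^Ty|\le\|q\|\|Py\|+\|z-q\|_{(\ell)}|r^Ty|$, so Cauchy-Schwarz gives

$$
(z^Ty)^2\le\Phi_n\big(s\|Py\|^2+\kappa(r^Ty)^2\big).
$$

Each feasible $u$ in (5) defines a feasible step function in (2), and the step function with values $kz_i^2$ converges to $f^2$ in $L^1$. Hence $\beta\Phi_n\le\beta\Phi(\alpha,s_0)+o(1)<1$ w.h.p. Then (6) gives $U_s\le\mu(s_0)+o(1)$. Letting $s_0$ increase to $s_\alpha$ completes the proof. ∎

### 3.2 Sparser spikes

For $\theta<3/4$, we can certify that the whole block $\Sigma_{SF}$ is negligible on sparse vectors. We use the following special case of Diakonikolas et al. (2024, Theorem 1.5).

*For each $\varepsilon>0$ there is a polynomial-time algorithm that, given any $M\in\mathbf R^{d\times p}$ and $\eta$, returns an upper bound on $\|My\|/\sqrt p$ over unit vectors with $\mathrm{Card}(y)\le\eta p$. If $M$ has independent standard Gaussian entries, $\eta=o(1)$, $d^{1+\varepsilon}\le p\le d^{O(1)}$ and $p\ge\eta^2d^{2+\varepsilon}$, this bound is $o(1)$ w.h.p.*

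Apply this algorithm to $M=\sqrt m\,\Sigma_{TT}^{-1/2}\Sigma_{TT^c}$ with $\eta p=2\ell$. Multiplying its output by $(p\|\Sigma_{TT}\|/m)^{1/2}$ gives a number $\epsilon'$ such that $\|\Sigma_{TT^c}y\|\le\epsilon'\|y\|$ whenever $\mathrm{Card}(y)\le2\ell$. If $\Sigma_{TT}$ is singular, take $\epsilon'=\|\Sigma\|$. Define

$$
b=\min\{\lambda_1(\Sigma_{T^cT^c}),\ 1+2\ell\|\Sigma_{T^cT^c}-\mathbf I\|_\infty\},\qquad
\widetilde\Sigma=\begin{pmatrix}\Sigma_{TT}&0\\0&b\mathbf I\end{pmatrix}+\epsilon'\mathbf I. \tag{7}
$$

By construction,

$$
y^T\Sigma y\le y^T\widetilde\Sigma y\quad\text{whenever }\mathrm{Card}(y)\le2\ell. \tag{8}
$$

**Proposition 5.** *Let $l_1\ge l_2$ be the two largest eigenvalues of $\Sigma_{TT}$ and $z$ its leading unit eigenvector. Then*

$$
\mathrm{OPT}_\ell(\Sigma)\le\max\{b,\ l_2+(l_1-l_2)\|z\|_{(\ell)}^2\}+\epsilon'.
$$

*If $T=S$ and $\theta<3/4$, then w.h.p. $\epsilon'=o(1)$, $b\le\lambda_++o(1)$, and the second entry of the maximum is $\Lambda(\alpha)+o(1)$. If also $\theta<1/2$, then $b\le1+o(1)$.*

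**Proof.** The inequality follows from (8) and $\Sigma_{TT}\preceq l_2\mathbf I+(l_1-l_2)zz^T$. When $T=S$, the matrix $A_S\Sigma_{SS}^{-1/2}$ has orthonormal columns and is independent of $A_F$, so $M$ is standard Gaussian. Here $d=k$ and $\eta^2d^2=O(n^{4\theta-2})$. The quoted theorem applies when $\theta<3/4$ and gives $\epsilon'=o(1)$. The other claims follow from Lemma 2(a,b). ∎

We can now combine the two bounds.

**Theorem 6.** *For $\theta\notin\{1/2,3/4\}$, there is a bounding algorithm that certifies $\Gamma(\alpha)$ for every $\alpha>0$, without knowledge of $v$, $f$ or $\beta$.*

**Proof.** If $\theta<1/2$, the $k$ largest diagonal entries of $\Sigma$ identify $S$ by Lemma 2(a), as in Johnstone and Lu (2009). If $\beta>\sqrt\gamma$, the $k$ entries of largest magnitude in the leading eigenvector identify $S$ by Lemma 2(b). In the remaining case, $\lambda_1(\Sigma)=\lambda_++o(1)\le\Gamma(\alpha)+o(1)$. So it suffices to return the smallest of $\lambda_1(\Sigma)$ and the bounds of Propositions 4 and 5 for these two guesses. ∎

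## 4. Optimality Conditions

Theorem 6 leaves an error $o(1)$. At a kink, we can remove it and prove that a given pattern is exactly optimal. The test below extracts a diagonal term from a quadratic form, as perspective relaxations do in regression (Dong et al., 2015). Here the form is indefinite, and we only need it to be positive on a hyperplane.

**Lemma 7.** *Let $|I|=\ell$ and let $(\lambda,z)$ be a leading unit eigenpair of $\Sigma_{II}$, with $z_i\ne0$ on $I$. Put $h=\Sigma z-\lambda z$. For $\rho>0$, define a diagonal matrix $\Delta$ by*

$$
\Delta_{ii}=\rho/z_i^2\quad(i\in I),\qquad \Delta_{jj}=h_j^2/\rho\quad(j\notin I).
$$

*Let $\widetilde\Sigma$ be any symmetric matrix satisfying (8), for instance $\Sigma$. If*

$$
\lambda_2(\widetilde\Sigma+\Delta)<\lambda, \tag{9}
$$

*then $z$ is a global maximizer in (1).*

**Proof.** By (9), the matrix $\lambda\mathbf I-\widetilde\Sigma-\Delta$ is positive definite on some hyperplane. Its quadratic form at $z$ is at most $-\ell\rho$, so this hyperplane does not contain $z$.

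Let $y$ have support $J$ with $|J|\le\ell$, and write $y=tz+\delta$ with $\delta$ in the hyperplane. Then $\delta$ is supported on $I\cup J$. Since $h$ vanishes on $I$, (8) gives

$$
y^T(\lambda\mathbf I-\Sigma)y=\delta^T(\lambda\mathbf I-\Sigma)\delta-2t\,h^T\delta\ \ge\ \sum_i\big(\Delta_{ii}\delta_i^2-2t\,h_i\delta_i\big).
$$

For $i\in I\setminus J$ we have $\delta_i=-tz_i$, so the summand equals $t^2\rho$. For $i\in J\setminus I$ it is at least $-t^2\rho$, by completing the square. The other summands are nonnegative. As $|J\setminus I|\le|I\setminus J|$, the sum is nonnegative. ∎

We always take $\rho=\|h\|_\infty\min_{i\in I}|z_i|$, which is positive almost surely. With $\widetilde\Sigma=\Sigma$, the test costs $O(n^3)$.

**Theorem 8.** *Let $\alpha$ be a kink and $I=\{1,\dots,\ell\}$. The following hold w.h.p.*

*(i) The pattern $I$ is optimal. If $\beta>\sqrt\gamma$, it is found by thresholding the leading eigenvector of $\Sigma$.*

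*(ii) If $\Lambda(\alpha)=\mu(s)>\lambda_+$ and (4) is strict, then (9) holds with $\widetilde\Sigma=\Sigma$.*

*(iii) If $\Lambda(\alpha)>\lambda_+$ and $\theta<3/4$, then (9) holds with the matrix (7) for $T=S$.*

**Proof.** We first estimate $z$ and $h$ entrywise. We have $\|\Sigma_{II}-\mathbf I-\beta v_Iv_I^T\|=O(\sqrt{k/n})$. Hence $\lambda=\Lambda(\alpha)+o(1)$, and the component of $z$ orthogonal to $v_I$ has norm $O(\sqrt{k/n})$. By rotational invariance, this component has uniform direction in the orthogonal complement of $v_I$ in $\mathbf R^I$. Its entries are thus $O(\sqrt{\log n/n})$. With a suitable sign, $z_i=v_i/\|v_I\|+o(k^{-1/2})$ uniformly on $I$.

For $j\notin I$, the law of $a_j$ given $A_I$ is Gaussian, with mean $\beta v_jAv_I/(1+\beta\|v_I\|^2)$ and covariance $O(1/n)\mathbf I$. Since $h_j=a_j^TAz$ and $v_I^T\Sigma z=\lambda v_I^Tz$, uniformly in $j$,

$$
h_j=(\beta\|v_I\|+o(1))\,v_j+O(\sqrt{\log n/n}). \tag{10}
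$$

Every entry of $\Delta$ is at most $\|h\|_\infty/\min_I|z_i|$. For $j\in F$, we have $\Delta_{jj}\le|h_j|/\min_I|z_i|=o(1)$. Therefore

$$
\Delta\preceq\bar\Delta D_S+o(1)\mathbf I,\qquad \bar\Delta=(\Lambda(\alpha)-1)\frac{f(\alpha+)}{f(\alpha)}<\Lambda(\alpha)-1 .
$$

In each case, we bound $\lambda_2(\widetilde\Sigma+\Delta)$ by the maximum of the quadratic form over unit vectors orthogonal to $v$.

For (i), Lemma 2(a) shows that (8) holds with $\widetilde\Sigma=(1+o(1))\mathbf I+\beta vv^T$. The maximum is then at most $1+\bar\Delta+o(1)<\lambda$. Thresholding finds $I$ by Lemma 2(b).

For (ii), we have $\Lambda(\alpha)-1=\kappa(s)+s$, so strictness in (4) means $\bar\Delta<\kappa(s)$. Choose $s'\in(s,\sqrt\gamma)$ with $\bar\Delta<\kappa(s')$. By Lemma 2(d) at $s'$, the maximum is at most $\mu(s')+o(1)<\lambda$.

For (iii), Proposition 5 bounds the maximum by $\max\{1+\bar\Delta,\lambda_+\}+o(1)<\lambda$. ∎

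## 5. Lower Bounds

### 5.1 The planted sparse vector problem

Fix $\sigma\in(0,1/2]$. Given a density $\zeta$, let $\xi^0\in\mathbf R^p$ have independent entries, equal to each of $\pm\zeta^{-1/2}$ with probability $\zeta/2$ and to zero otherwise. Put $\xi=\sqrt{1-\sigma^2}\,\xi^0+\sigma g$, where $g$ is standard Gaussian. Let $Z_0\in\mathbf R^{p\times d}$ be standard Gaussian and $w\in\mathbf R^d$ a random unit vector, all of these being independent. The problem is to distinguish

$$
\text{null: } Z=Z_0,\qquad\qquad \text{planted: } Z=Z_0(\mathbf I-ww^T)+\xi w^T.
$$

We call the law of $w$ *admissible* if $w=\omega/\|\omega\|$, where $\omega$ has independent centered entries with $|\omega_i|\le K/\sqrt d$ and $\mathbf E\|\omega\|^2\ge1/K$ for a constant $K$. When $\omega=0$, $w$ is any fixed unit vector.

**Conjecture 9.** *Fix $\sigma$, $K$ and $\varepsilon>0$. If $d\le p$, $d\zeta\ge p^{1/2+\varepsilon}$ and the law of $w$ is admissible, no polynomial-time test, even with nonuniform advice, has both error probabilities tending to zero.*

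Mao and Wein (2021) identified this threshold for $w$ uniform on the sphere and supported it with a low-degree lower bound. As they note, a constant amount of noise is expected to defeat lattice methods. Our conjecture differs in the law of $w$. Appendix B proves the low-degree bound for all admissible laws, and Section 5.3 gives a conclusion that needs only the uniform law.

### 5.2 Hiding a better solution

Bandeira et al. (2020) hid a good solution by making a planted subspace the leading eigenspace of a random matrix. We use the same idea with a frame in place of a subspace. This lets us couple the hidden vector to the unknown support of a solution inside $S$.

Given $Z$, draw $A$ independently from the spiked model. Let $E\in\mathbf R^{p\times d}$ be a matrix with orthonormal columns computed from $A$. Put $\bar Z=Z(Z^TZ)^{-1/2}$ and draw $Q$ uniformly among orthogonal matrices with $Q\bar Z=E$. Define $A'=(A_S,A_FQ)$ and $\Sigma'=A'^TA'$.

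**Lemma 10.** *Suppose $d=o(p)$ and $\zeta p\to\infty$. In the null case, $\Sigma'$ has the law of $\Sigma$. In the planted case, w.h.p., every nonzero vector $y=(y_S,tEw)$ with $t\in\mathbf R$ and $\mathrm{Card}(y_S)+2\zeta p\le\ell$ satisfies*

$$
\mathrm{OPT}_\ell(\Sigma')\ge\frac{y^T\Sigma y}{\|y\|^2}-c_0\sigma,
$$

*where $c_0$ depends only on $\beta$ and $\gamma$.*

**Proof.** In the null case, $\bar Z$ is a uniform frame independent of $A$. Hence $Q$ is Haar distributed given $A$. The first claim follows from the rotational invariance of $A_F$ and its independence from $A_S$.

In the planted case, $\|\xi\|^2/p=1+o(1)$, $Z_0^TZ_0/p=\mathbf I+o(1)$ and $\|Z_0^T\xi\|/p=o(1)$. Thus $Z^TZ/p=\mathbf I+o(1)$ and

$$
Q^TEw=\bar Zw=\xi/\sqrt p+o(1).
$$

This vector is within $\sigma+o(1)$ of a multiple of $\xi^0$, which has at most $2\zeta p$ nonzero entries.

The vector $y'=(y_S,tQ^TEw)$ satisfies $A'y'=Ay$ and $\|y'\|=\|y\|$. It is within $(\sigma+o(1))\|y\|$ of a vector of cardinality at most $\ell$. Passing to that vector changes the Rayleigh quotient by at most $4(\sigma+o(1))\|\Sigma'\|$, and $\|\Sigma'\|=\|\Sigma\|=O(1)$. ∎

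**Theorem 11.** *Assume Conjecture 9 and let $\theta\notin\{1/2,3/4\}$. No bounding algorithm certifies a value $c<\Gamma(\alpha)$, even if it is given $v$ and $\beta$.*

**Proof.** No value below $\Lambda(\alpha)$ can be certified, by Lemma 2(a). Given an algorithm certifying $c$, run it on $\Sigma'$ and declare "null" when its output is at most $c'$, for a fixed $c'\in(c,\Gamma(\alpha))$. This test is correct w.h.p. in the null case. It remains to choose $E$ so that $\mathrm{OPT}_\ell(\Sigma')>c'$ w.h.p. in the planted case.

*Step 1: the value $\lambda_+$, for $\theta>1/2$.* Take $d=\lfloor p/\log p\rfloor$, $\zeta=\ell/(2p)$ and $w$ uniform on $\{\pm d^{-1/2}\}^d$. Then $d\zeta=n^{\theta-o(1)}$, so the conjecture applies. Let $E$ consist of the $d$ leading eigenvectors of $\Sigma_{FF}$, and take $y=(0,Ew)$. Lemmas 2(b) and 10 give $\mathrm{OPT}_\ell(\Sigma')\ge\lambda_+-c_0\sigma-o(1)$. Taking $\sigma$ small settles every case with $\Gamma(\alpha)=\lambda_+$ and $\theta>1/2$.

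*Step 2: the value $V(\alpha)>\lambda_+$, for $\theta>3/4$.* Let $s=s_\alpha<\sqrt\gamma$, so that $\mu=V(\alpha)$ and $\beta\Phi(\alpha,s)=1$. The objective in (2) is continuous in $L^1$. We can therefore choose a continuous $u:[0,1]\to(0,1)$ with

$$
\int_0^1u<\alpha,\qquad \phi:=\int_0^1\frac{f^2u}{\kappa+su}\ge\frac{1-\sigma}{\beta}.
$$

For $i\in S$, let $u_i=u(i/k)$ and $c_i=v_i/(\kappa+su_i)$. With independent Bernoulli variables $b_i$ of mean $u_i$, define

$$
y_i=c_ib_i,\qquad \omega_i=c_i(b_i-u_i),\qquad w=\omega/\|\omega\| .
$$

This law of $w$ is admissible with $d=k$. Take $\zeta=(\alpha-\int u)k/(4p)$. Then $\mathrm{Card}(y_S)+2\zeta p\le\ell$ w.h.p. Moreover, $d\zeta$ has order $n^{2\theta-1}$, so the conjecture applies.

Since $|c_i|=O(k^{-1/2})$, Chebyshev's inequality gives

$$
\begin{aligned}
&v^Ty_S=\phi+o(1),\qquad v^T\omega=o(1),\qquad y_S^T\omega=\|\omega\|^2+o(1),\\
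&\|y_S\|^2=\sum_ic_i^2u_i+o(1),\qquad \|\omega\|^2=\sum_ic_i^2u_i(1-u_i)+o(1).
\end{aligned}
$$

Let $L=R\,\Sigma_{FS}$ and $E=L(L^TL)^{-1/2}$, with $E$ an arbitrary frame if this is undefined. Computing $E$ does not require $w$. Complete $y$ by $y_F=\tau E\omega$, which is a multiple of $Ew$. Lemma 2(c) and $v^T\omega=o(1)$ give $(L^TL)^{1/2}\omega=\tau\omega+o(1)$, so $y_F=L\omega+o(1)$.

With $N=\Sigma_{SF}R\,\Sigma_{FS}$, Lemma 2(a,c) now yields

$$
\begin{aligned}
y^T(\Sigma-\mu\mathbf I)y
&=y_S^T(\Sigma_{SS}-\mu\mathbf I)y_S+2y_S^TN\omega-\omega^TN\omega+o(1)\\
&=\beta\phi^2-(\kappa+s)\|y_S\|^2+s\|\omega\|^2+o(1)\\
&=\beta\phi^2-\sum_ic_i^2u_i(\kappa+su_i)+o(1)\\
&=\beta\phi^2-\phi+o(1)\ \ge\ -\sigma\phi-o(1).
\end{aligned} \tag{11}
$$

Also $\|y\|\ge v^Ty_S=\phi+o(1)$ and $\phi\ge1/(2\beta)$. Lemma 10 gives

$$
\mathrm{OPT}_\ell(\Sigma')\ge V(\alpha)-(2\beta+c_0)\sigma-o(1),
$$

which exceeds $c'$ when $\sigma$ is small. ∎

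This proof explains (2). The function $u$ gives the probability that each signal variable is selected. Noise variables can be secretly aligned with the unpredictable part $\omega$ of the loadings, which contributes the term $s\|\omega\|^2$ in (11). At a sharp kink, randomizing the support loses more signal than this term returns.

A proof that a pattern is optimal also certifies the value $\Lambda(\alpha)$. Under the conjecture, such proofs therefore cannot be produced efficiently w.h.p. wherever $\Gamma(\alpha)>\Lambda(\alpha)$. For $\theta>1/2$, $\theta\ne3/4$, the conditions of Theorem 8(ii,iii) are thus best possible, apart from equality cases.

### 5.3 Uniform hidden directions

The obstruction away from kinks already follows from the usual law of $w$.

**Proposition 12.** *Assume the statement of Conjecture 9 with $w$ uniform on the sphere instead. Let $\theta>3/4$, and let $\alpha<1$ be a continuity point of $f$ with $\Lambda(\alpha)\ne\lambda_+$. Then, for some $\varepsilon>0$, no bounding algorithm certifies $\Lambda(\alpha)+\varepsilon$.*

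**Proof.** Step 1 above works for any law of $w$ and covers $\Lambda(\alpha)<\lambda_+$. Otherwise write $\Lambda(\alpha)=\mu(s)$ with $s<\sqrt\gamma$. For small $\eta>0$, take $w$ uniform on the unit sphere of the coordinates

$$
W=\{i:\ \alpha-\eta<i/k\le\alpha+\eta-\eta^2\}.
$$

Let $E=L_W(L_W^TL_W)^{-1/2}$, where $L_W$ consists of the columns of $R\,\Sigma_{FS}$ indexed by $W$. Let $J$ contain all $i\le(\alpha-\eta)k$ and those $i\in W$ with $v_iw_i>0$. Then $|J|=(\alpha-\eta^2/2+o(1))k$, so we may take $\zeta=\eta^2k/(8p)$.

Put $t=v_J^Tw$ and $y=(v_J,t\tau Ew)$. Since $v^Tw=o(1)$, the first line of (11) applies with $\omega=tw$ and gives

$$
y^T(\Sigma-\mu\mathbf I)y=\|v_J\|^2\big(1+\beta\|v_J\|^2-\Lambda(\alpha)\big)+st^2+o(1).
$$

By continuity of $f$, the limit in $n$ of the first term is $o(\eta)$ as $\eta\to0$. The law of large numbers gives $t=\sum_{i\in W}|v_i|/\sqrt{2\pi|W|}+o(1)$, so the limit of $t^2$ is $\eta f(\alpha)^2/\pi+o(\eta)$. For small $\eta$, the Rayleigh quotient of $y$ thus exceeds $\Lambda(\alpha)$ by a constant. Taking $\sigma$ small in Lemma 10 completes the proof. ∎

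## 6. Applications

### 6.1 Existing relaxations

With $B_i=a_ia_i^T-\rho\mathbf I$, the relaxation of d'Aspremont et al. (2008) bounds (1) by

$$
\inf_{\rho\ge0}\ \Big\{\rho\ell+\max_{X\succeq0,\ \mathrm{Tr}X=1}\ \sum_i\mathrm{Tr}(X^{1/2}B_iX^{1/2})_+\Big\},
$$

where $\mathrm{Tr}(\cdot)_+$ is the sum of the positive eigenvalues. The DSPCA bound of d'Aspremont et al. (2007) is the maximum of $\mathrm{Tr}(\Sigma X)$ over $X\succeq0$ with $\mathrm{Tr}X=1$ and $\sum_{ij}|X_{ij}|\le\ell$.

**Proposition 13.** *Let $\theta>1/2$, $f\equiv1$ on $(0,1]$, $1+\beta>\lambda_+$ and $0<\alpha<1$. Both bounds are w.h.p. at least $(1-\alpha)\lambda_++\alpha(1+\beta)-o(1)$, and this limit is strictly larger than $V(\alpha)$.*

**Proof.** Take $\ell_0=n^{\theta'}$ with $1/2<\theta'<\theta$, and $d=\lceil n^2/\ell_0^2\rceil=o(n)$. Let $X$ be $1/d$ times the projector onto the $d$ leading eigenvectors of $\Sigma$. Then $\sum|X_{ij}|\le n/\sqrt d\le\ell_0$, so DSPCA is at least $\lambda_d(\Sigma)$ at $\ell_0$.

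Next let $\Pi$ be the corresponding projector for $AA^T$ and $X=\Pi/d$. Then

$$
\sum_i\mathrm{Tr}(X^{1/2}B_iX^{1/2})_+\ge\sum_i\frac{\|\Pi a_i\|^2-\rho}{d}\ge\lambda_d(\Sigma)-\rho\ell_0,
$$

because $n/d\le\ell_0$. By interlacing and Lemma 2(b), both bounds are at least $\lambda_+-o(1)$ at $\ell_0=o(k)$. Both are concave in $\ell$ and at least $1+\beta-o(1)$ at $k$, which proves the first claim.

For a flat profile, $u\equiv\alpha$ is optimal in (2). So either $V(\alpha)=\lambda_+$, or $s=s_\alpha$ satisfies

$$
\alpha s^2-(\alpha\beta-\gamma)s+\gamma=0,\qquad V(\alpha)=1+\alpha\beta+(1-\alpha)s. \tag{12}
$$

Since $s\le\sqrt\gamma<\lambda_+-1$, the second claim follows. ∎

The table evaluates these limit formulas for a flat spike with $\gamma=1$ and $\beta=8$.

| $\alpha$ | True curve $\Lambda$ | $\Gamma$ for $1/2<\theta<3/4$ | $\Gamma$ for $\theta>3/4$ | Both relaxations, at least |
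|---|---|---|---|---|
| 1/4 | 3 | 4 | 4 | 5.25 |
| 3/8 | 4 | 4 | 4.349 | 5.875 |
| 1/2 | 5 | 5 | 5.177 | 6.5 |
| 3/4 | 7 | 7 | 7.052 | 7.75 |
| 1 | 9 | 9 | 9 | 9 |

### 6.2 Finding versus certifying

At the last kink, the original optimality test already reaches the threshold of Theorem 11.

**Proposition 14.** *If $1+\beta>\lambda_+$, the test of d'Aspremont et al. (2008, Theorem 6) accepts the pattern $S$ w.h.p.*

**Proof.** Let $(\lambda,z)$ be the leading eigenpair of $\Sigma_{SS}$. Put $x=Az/\sqrt\lambda$, $t_i=(a_i^Tx)^2$ and $\Pi=\mathbf I-xx^T$. The test asks for a $\rho$ with $\max_Ft_j<\rho<\min_St_i$ and $\lambda_1(\sum_iY_i)\le\lambda-k\rho$, where

$$
Y_i=\frac{B_ixx^TB_i}{t_i-\rho}\quad(i\in S),\qquad
Y_j=\frac{\rho(\|a_j\|^2-\rho)_+}{\rho-t_j}\,\frac{\Pi a_ja_j^T\Pi}{\|\Pi a_j\|^2}\quad(j\in F).
$$

By the proof of Theorem 8, $t_i=\lambda z_i^2$ has order $1/k$ on $S$. By (10), $t_j=O(\log n/n)$ on $F$. So $\rho=n^{-(1+\theta)/2}$ separates these values, and $k\rho\to0$.

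The vector $x$ is an eigenvector of $\sum_iY_i$ with eigenvalue $\lambda-k\rho=1+\beta+o(1)$. On its orthogonal complement,

$$
\Pi\Big(\sum_iY_i\Big)\Pi\preceq\sum_i\frac{\max\{t_i,\rho\}}{|t_i-\rho|}\,\Pi a_ia_i^T\Pi\preceq(1+o(1))\,\Pi AA^T\Pi .
$$

Since $\Pi Az=0$, applying Lemma 2(d) on $z^\perp$ and letting $s$ increase to $\sqrt\gamma$ gives $\|\Pi A\|^2\le\lambda_++o(1)$. This is smaller than $\lambda-k\rho$ w.h.p. ∎

For $\theta>1/2$, the optimal pattern of cardinality $k$ can thus be found as soon as $1/\gamma>1/\beta^2$. Under the conjecture, its optimality can be proved efficiently only from $1/\gamma=1/(\sqrt{1+\beta}-1)^2$ onward. The ratio of these sample sizes is $(1+\sqrt{1+\beta})^2>4$. Bandeira (2016) discusses the general distinction between finding and certifying an optimum, and Bandeira et al. (2021) give evidence for a related factor of four in refuting graph colorability.

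## 7. Conclusion

We have given polynomial-time upper bounds on the sparse PCA tradeoff curve in the spiked model and shown, under a planted sparse vector conjecture, that they are asymptotically the best possible. For spikes with $n^\theta$ nonzero entries and $\theta>3/4$, the special role of kinks is then shared by every efficient certificate.

We have not determined the curve at the critical exponents $1/2$ and $3/4$. Nor have we settled exact optimality away from kinks in the cases where the value can be certified. It would also be of interest to prove the lower bound $V$ unconditionally for the sum-of-squares hierarchy.

## Appendix A. Proof of Lemma 2

(a) Gaussian singular value bounds (Vershynin, 2018, Chapter 4) give $\|G\|=O(1)$. With a union bound, they also give $\|G_J^TG_J-\mathbf I\|=O(\sqrt{k\log n/n})$ for all $J\supseteq S$ with $|J|\le(c+1)k$. This proves the claim on sparse vectors. The entrywise bound is Bernstein's inequality and a union bound.

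(b) The first claim follows from the Marchenko-Pastur law and the convergence of the largest eigenvalue to its edge (Bai and Silverstein, 2010). By Paul (2007) and Benaych-Georges and Nadakuditi (2011), $\lambda_1(\Sigma)\to\lambda_+$ if $\beta\le\sqrt\gamma$. If $\beta>\sqrt\gamma$, they show that the absolute inner product of $v$ with the leading eigenvector tends to a positive constant. The rest of that eigenvector has uniform direction in $v^\perp$, so its entries are $O(\sqrt{\log n/n})=o(k^{-1/2})$.

(c) Let $\Omega=A_FA_F^T$ and $M_j=\Omega(\mu\mathbf I-\Omega)^{-j}$ for $j=1,2$. Then $\Sigma_{SF}R^j\Sigma_{FS}=A_S^TM_jA_S$. The matrices $M_j$ are independent of $G_S$, and they have norm $O(1)$ because $\mu>\lambda_+$. The Hanson-Wright inequality on a $1/4$-net of size $9^k=e^{o(m)}$ gives

$$
G_S^TM_jG_S=(\mathrm{Tr}M_j/m)\,\mathbf I+o(1).
$$

By the Marchenko-Pastur law, $\mathrm{Tr}(\mu\mathbf I-\Omega)^{-1}/m$ tends to the smaller root $g$ of $\mu g^2-(\mu+1-\gamma)g+1=0$. The roots are $s/(s+\gamma)<1/(1+s)$. Hence $\mathrm{Tr}M_1/m\to\mu g-1=s$. Likewise, $\mathrm{Tr}M_2/m$ tends to a positive constant $\tau^2$. Multiplying on both sides by $(\mathbf I+\beta vv^T)^{1/2}$ proves the claim.

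(d) The $FF$ block of $\mu\mathbf I-G^TG$ is positive definite w.h.p. Its Schur complement is

$$
\mu\mathbf I-G_S^TG_S-G_S^TM_1G_S=\kappa\mathbf I+o(1).
$$

Thus $\|G\delta\|^2\le\mu\|\delta\|^2-\kappa\|\delta_S\|^2+o(1)$. Finally, $\|A\delta-G\delta\|=O(|v^T\delta|)$. ∎

## Appendix B. Low-Degree Evidence

Let $\mathcal L$ be the likelihood ratio of the planted law of $Z$ to the null law, and $\mathcal L^{\le D}$ its projection in $L^2$ of the null law onto polynomials of degree at most $D$. The next bound shows that no such polynomial separates the two means by a constant fraction of its null standard deviation. It is evidence for Conjecture 9 and does not prove it.

**Proposition 15.** *Under the hypotheses of Conjecture 9, $\|\mathcal L^{\le D}\|^2=1+o(1)$ for $D\le p^{\varepsilon/2}$.*

**Proof.** Let $\mathsf h_j$ be the orthonormal Hermite polynomials and $\nu_j=\mathbf E\,\mathsf h_j(\xi_1)$. For a standard Gaussian vector $g$, the expectation of $\mathsf h_i(w^Tg)\mathsf h_j(w'^Tg)$ is $(w^Tw')^j$ if $i=j$ and zero otherwise. Expanding row by row, as in Mao and Wein (2021, Lemma 6.4), gives

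$$
\|\mathcal L^{\le D}\|^2=\sum_{t\le D}\mathbf E(w^Tw')^t\ [x^t]\Big(\sum_j\nu_j^2x^j\Big)^p,
$$

where $w'$ is an independent copy of $w$ and $[x^t]$ extracts a coefficient.

Since $\xi_1$ is symmetric with variance one, $\nu_1=\nu_2=\nu_3=0$. For $j\ge4$ and a scalar standard Gaussian $g$, Minkowski's inequality gives

$$
\sqrt{j!}\,|\mathsf h_j(x)|=|\mathbf E(x+\mathrm ig)^j|\le(x^2+j-1)^{j/2}.
$$

Hence $|\mathsf h_j(x)|\le e^{j/2}\max\{1,|x|\}^j$. As $\nu_j=(1-\sigma^2)^{j/2}\,\mathbf E\,\mathsf h_j(\xi_1^0)$, we obtain $\nu_j^2\le4\zeta^2(e/\zeta)^j$.

Take $x_0=\zeta^{1/2}p^{-1/4}/e$. For large $p$, we have $ex_0/\zeta=(p\zeta^2)^{-1/4}\le1/2$, so $\sum_j\nu_j^2x_0^j\le1+8/p$. The coefficient of $x^t$ is therefore at most $e^8x_0^{-t}$.

By Hoeffding's inequality, $\omega^Tw'$ is subgaussian with variance proxy $K^2/d$, and $\|\omega\|^2\ge1/(2K)$ except with probability $e^{-cd}$. Since $e^{-cd}\le(t/(cd))^{t/2}$, it follows that $\mathbf E|w^Tw'|^t\le(Ct/d)^{t/2}$, with $C$ depending only on $K$. Altogether,

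$$
\|\mathcal L^{\le D}\|^2-1\le e^8\sum_{t=4}^D\left(\frac{Ce^2t\sqrt p}{d\zeta}\right)^{t/2}=o(1).\qquad ∎
$$
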